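# LOCAL MINIMA OF THE RISK AND THE LIMITS OF RADEMACHER PENALTIES

Claude

*Autonomous unpublished manuscript*

We study how accurately a local minimum of the risk can be found from $n$ observations when the class of functions is arbitrary and only the neighbourhoods used by local search have bounded complexity. If $D(u)$ bounds the fat-shattering dimensions of the neighbourhoods, the minimax error is, up to a logarithmic factor,
$$\inf_{\varepsilon}\Big[\varepsilon+\Big(\frac1n\int_\varepsilon^1D(u)\,du\Big)^{1/2}\Big].$$
This is the entropy integral of global risk minimization with the square root taken outside the integral. For $D(u)\asymp u^{-p}$, the rate is $n^{-1/\max(2,p+1)}$ instead of $n^{-1/\max(2,p)}$. It follows that the Rademacher penalties of the neighbourhoods do not determine the error. When they are of order $n^{-1/2}$, the minimax error is of exact order $n^{-1/3}$, whereas for neighbourhoods of bounded VC-dimension it is $n^{-1/2}$ up to a logarithmic factor. The upper bound is attained by an iterative procedure that examines only the neighbourhoods it visits. The lower bound holds for all estimators, including those that know the whole system of neighbourhoods.

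Index Terms: Local Search, Iterative Risk Minimization, Rademacher Penalty, Fat-Shattering Dimension, Entropy Integral, Minimax Lower Bound

**1. Global minima and local minima in risk minimization.** Suppose that $X_1,\dots,X_n$ are drawn independently from an unknown distribution $P$ on a measurable space $S$, and let $P_n$ be their empirical measure. The risk of a function $f:S\to[0,1]$ is $Pf:=\int f\,dP$. For a countable class $\mathcal F$ of such functions, the Rademacher penalty is
$$R_n(\mathcal F):=\sup_{f\in\mathcal F}\Big|n^{-1}\sum_{i=1}^n r_if(X_i)\Big|,$$
where the $r_i$ are independent random signs. By symmetrization, the expected risk of an empirical risk minimizer exceeds $\inf_{\mathcal F}Pf$ by at most $4\mathbb ER_n(\mathcal F)$.

Points $x_1,\dots,x_m$ are $u$-shattered by $\mathcal F$ if there are numbers $t_1,\dots,t_m$ such that, for every choice of signs $\sigma_i$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-t_i)\ge u$ for all $i$. The largest such $m$ is the fat-shattering dimension $\mathrm{fat}(\mathcal F,u)$. We call a nonincreasing function $D:(0,1]\to[6,\infty)$ a *profile*, and write $C,C_0,C_1$ for positive numerical constants. If $\mathrm{fat}(\mathcal F,\cdot)\le D$, then chaining and the entropy bound of Mendelson and Vershynin (2003) give
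$$\mathbb ER_n(\mathcal F)\le C\inf_{0<\varepsilon\le1}\Big[\varepsilon+\frac1{\sqrt n}\int_\varepsilon^1\sqrt{D(u)\log(2/u)}\,du\Big].\tag{1.1}$$
For $D(u)\asymp u^{-p}$, this is the familiar rate $n^{-1/\max(2,p)}$, up to logarithms.

Koltchinskii (2001) pointed out that an iterative algorithm meets only a small part of the class, and suggested that its accuracy could be governed by the complexity of this part. His first example is local search, in which every function has a neighbourhood and each iteration moves to a neighbour. His oracle inequalities involve the penalty of an outer pool, made of all the functions that the search might have reached given the statistical uncertainty. With $b$ neighbours per function, this pool can have $b^k$ elements after $k$ steps. Related bounds, which also grow with the length of the search, are due to Freund (1998) and Langford and Blum (2003).

Even when $P$ is known, local search promises only a local minimum. We ask what it costs to keep this promise. A *search structure* $\mathcal S$ consists of a space $S$, a countable set $\mathcal L$ of labels, measurable functions $f_l:S\to[0,1]$, and neighbourhoods $N(l)\subset\mathcal L$ with $l\in N(l)$. Put $\mathcal F_l:=\{f_c:c\in N(l)\}$. Define the *local excess risk* and its minimax value by
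$$\mathcal E_P(l):=Pf_l-\inf_{c\in N(l)}Pf_c,\qquad M_n(\mathcal S):=\inf_{\hat l}\sup_P\mathbb E\,\mathcal E_P(\hat l).$$
The infimum is over all randomized estimators based on $X_1,\dots,X_n$. Nothing is assumed about the complexity of the whole class $\{f_l:l\in\mathcal L\}$, so its global minimum may be impossible to estimate.

For a given $l$, the number $\mathcal E_P(l)$ can be estimated with expected error at most $4\mathbb ER_n(\mathcal F_l)$. Thus the penalty of one neighbourhood pays for *checking* a local minimum. Does it also pay for *finding* one?

The simplest method gives less. For any labels $l_1,\dots,l_{k+1}$, put $\delta_t:=Pf_{l_{t+1}}-\inf_{c\in N(l_t)}Pf_c$. Since $\mathcal E_P(l_t)=Pf_{l_t}-Pf_{l_{t+1}}+\delta_t$, we have
$$\frac1k\sum_{t=1}^k\mathcal E_P(l_t)\le\frac1k+\frac1k\sum_{t=1}^k\delta_t.\tag{1.2}$$
Minimize the empirical risk over $N(l_t)$ on a new subsample at each step, and return one of $l_1,\dots,l_k$ at random. This gives
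$$M_n(\mathcal S)\le\frac1k+4\sup_{l,P}\mathbb ER_{\lfloor n/k\rfloor}(\mathcal F_l),\qquad 1\le k\le n.\tag{1.3}$$
For penalties of order $n^{-1/2}$, the best choice of $k$ yields $n^{-1/3}$. Approximate local optima of the risk, and their computation from new data at each step, go back at least to Greiner (1996).

To improve on (1.3), one has to reuse observations. This is the subject of adaptive data analysis (Dwork et al. (2015)). For the related problem of tracking the best of a sequence of adaptively chosen functions, Blum and Hardt (2015) obtained the rate $n^{-1/3}$ and Hardt (2017) the rate $n^{-2/5}$. Gribelyuk et al. (2026) showed that $k$ adaptively chosen expectations can be estimated with error $n^{-1/2}+\sqrt k/n$, up to logarithms. Applied to every neighbour at every step, their theorem gives local excess risk of order $n^{-1/2}+(b/n^2)^{1/3}$, up to logarithms. This is of no use once $b\ge n^2$.

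The lower bounds of Hardt and Ullman (2014) and Steinke and Ullman (2015) do not apply to $M_n$, because the functions there are chosen by an adversary who knows $P$. A search structure is fixed in advance, and the estimator may evaluate all of its functions on the data. Elder (2016) raised this distinction, and Nissim, Stemmer and Tsfadia (2023) overcame it for computationally bounded procedures under cryptographic assumptions. A similar distinction arises for stationary points of smooth risks, where the lower bounds of Arjevani et al. (2023) concern oracle access to the losses; see Foster et al. (2019).

In Section 2, we determine the minimax local excess risk for every profile, up to a factor $\log^3n$, and show that the answer to the question above is negative. Section 3 describes the iterative procedure that attains the upper bound. Section 4 contains the proofs of the lower bounds.

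**2. Minimax bounds for the local excess risk.** For a profile $D$, let $\mathfrak S(D)$ be the set of search structures such that $\mathrm{fat}(\mathcal F_l,u)\le D(u)$ for all $l\in\mathcal L$ and $u\in(0,1]$. Put
$$\psi_n(D):=\inf_{0<\varepsilon\le1}\Big[\varepsilon+\Big(\frac1n\int_\varepsilon^1D(u)\,du\Big)^{1/2}\Big].\tag{2.1}$$
Considering $\varepsilon\ge1/2$ and $\varepsilon<1/2$ separately, we see that $\frac12n^{-1/2}\le\psi_n(D)\le1$.

**2.1. Theorem.** *Let $D$ be a profile. For all $\mathcal S\in\mathfrak S(D)$ and $n\ge2$,*
$$M_n(\mathcal S)\le C\,\psi_n(D)\log^3n.\tag{2.2}$$
*On the other hand, there exists $\mathcal S\in\mathfrak S(D)$ such that, for all $n\ge1$,*
$$M_n(\mathcal S)\ge2^{-12}\,\psi_n(D).\tag{2.3}$$
*For any single value of $n$, the structure in (2.3) can be chosen with $S$ and $\mathcal L$ finite.*

Evaluating (2.1) gives the following corollary.

**2.2. Corollary.** *Let $D(u)=6u^{-p}$, $p\ge0$. Up to constants depending on $p$, and up to a factor $\log^3n$ in the upper bound, $\sup_{\mathfrak S(D)}M_n$ equals*
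$$n^{-1/2}\ \text{ if }p<1,\qquad (n^{-1}\log n)^{1/2}\ \text{ if }p=1,\qquad n^{-1/(p+1)}\ \text{ if }p>1.$$

If only the Rademacher penalties of the neighbourhoods are bounded, there is no logarithmic gap. Let $\mathfrak R(B)$ be the set of search structures such that $\mathbb ER_m(\mathcal F_l)\le B/\sqrt m$ for all $l$, $m$ and $P$.

**2.3. Theorem.** *For all $B\ge8$ and $n\ge B^2$,*
$$C^{-1}\Big(\frac{B^2}n\Big)^{1/3}\le\sup_{\mathcal S\in\mathfrak R(B)}M_n(\mathcal S)\le8\Big(\frac{B^2}n\Big)^{1/3}.$$

The logarithmic factor in (2.2) can also be removed when the neighbourhoods have bounded cardinality.

**2.4. Theorem.** *If $\mathrm{card}\,N(l)\le b$ for all $l$, then $M_n(\mathcal S)\le2\sqrt{n^{-1}\log(2b)}$.*

These results describe three regimes, up to logarithms. For $p\le1$, a local minimum over an arbitrary class costs as much as the minimum over one neighbourhood. This covers classification with neighbourhoods of VC-dimension $V\ge1$, where (2.2) gives $C\sqrt{V/n}\,\log^3n$. For $1<p<2$, all the neighbourhoods have penalties of order $n^{-1/2}$ by (1.1), but no estimator attains this rate. The best rate then lies strictly between $n^{-1/2}$ and the rate $n^{-1/3}$ of (1.3). For $p\ge2$, reusing observations does not improve the exponent in (1.3).

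In global risk minimization, a bound on the dimension is useful because it bounds the Rademacher penalty, and nothing is lost by passing to the penalty. Theorems 2.1 and 2.3 show that for local minima this passage can lose a power of $n$.

We prove Theorem 2.4 here. The proof applies the exponential mechanism of McSherry and Talwar (2007) to the set of all search paths, and uses the standard stability argument (see Bousquet and Elisseeff (2002)).

**Proof of Theorem 2.4.** Fix $l_0\in\mathcal L$ and $\beta>0$. To each path $\pi=(l_0,\dots,l_t)$ with $t\ge0$ and $l_{s+1}\in N(l_s)$, assign the weight
$$w(\pi):=(2b)^{-t}\exp\{-\beta P_nf_{l_t}\}.$$
The total weight is at most $2$. Let $\mu$ be the probability measure proportional to $w$, and let $\hat l$ be the endpoint of a path drawn from $\mu$.

Extend $\pi$ by a minimizer of the empirical risk over $N(l_t)$. This map on paths is injective, and it multiplies the weight by $(2b)^{-1}\exp\{\beta\mathcal E_{P_n}(l_t)\}$. Hence the $\mu$-mean of $\exp\{\beta\mathcal E_{P_n}(\hat l)\}$ is at most $2b$. By Jensen's inequality,
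$$\mathbb E\,\mathcal E_{P_n}(\hat l)\le\beta^{-1}\log(2b).$$

Let $c(l)$ minimize the true risk over $N(l)$, and put $\varphi_l:=f_l-f_{c(l)}$. Then $P\varphi_l=\mathcal E_P(l)$ and $P_n\varphi_l\le\mathcal E_{P_n}(l)$. Replacing $X_i$ by an independent copy turns $\mu$ into a measure proportional to $e^{\xi}\mu$, where $|\xi|\le\beta/n$. Under the measure proportional to $e^{s\xi}\mu$, the derivative in $s$ of the mean of $\varphi_{\hat l}(X_i)$ is its covariance with $\xi$, which is at most $\beta/n$. At $s=1$, the measure does not depend on $X_i$. Therefore $\mathbb EP\varphi_{\hat l}\le\mathbb E\varphi_{\hat l}(X_i)+\beta/n$. Averaging over $i$ gives
$$\mathbb E\,\mathcal E_P(\hat l)\le\beta^{-1}\log(2b)+\beta/n,$$
and we take $\beta=\sqrt{n\log(2b)}$. □

**3. Iterative risk minimization with corrected empirical measures.** In this section, we prove (2.2). By (1.2), it is enough to take $k$ steps, each of which nearly minimizes the true risk over the current neighbourhood. At each step, a small new subsample is used to decompose the neighbourhood into increments of different scales. The means of the increments are estimated from large subsamples, one for each scale, which serve for all the steps.

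Building one net of a VC-class from a small auxiliary sample is a device of Alon, Bassily and Moran (2019). Here it is needed at all scales. The subsamples are separated by scale so that the many fine choices made during the search do not spoil the estimates of the coarse increments.

We begin with the estimation of the means. A *strategy* is a deterministic rule that submits functions $g_1,g_2,\dots$ from $S$ into $[-1,1]$, called queries. It receives a numerical answer to each query before choosing the next one or stopping.

**3.1. Lemma.** *Let $k=2^\nu$, where $1\le\nu\le T$ are integers, and let $2T+1\le e^\Lambda$. There is a deterministic rule for answering queries, based on $\nu+1$ independent samples of size $m$ from $P$, with the following property. Suppose that a strategy submits at most $T$ queries and that, over all possible answers, it can produce at most $e^{k\Lambda}$ different sequences of queries. Then, with probability at least $1-2(\nu+2)e^{-\Lambda}$, the answer $y$ to every query $g$ satisfies*
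$$|y-Pg|\le(\nu+1)\Big(12\sqrt{\frac\Lambda m}+\frac{96k\Lambda}m\Big).\tag{3.1}$$

For ordinary empirical means, the union bound would give an error of order $\sqrt{k\Lambda/m}$. The idea of avoiding this loss with a hierarchy of samples, in which corrections become rarer at each level, is due to Gribelyuk et al. (2026). Their bound contains $\sqrt T$, and our $T$ will be exponentially large. We therefore prove a version based on counting.

**Proof.** Let $P^{(0)},\dots,P^{(\nu)}$ be the empirical measures of the samples. Put
$$w:=\frac{4\Lambda}m,\qquad\tau:=6\sqrt w+24wk,\qquad U_r:=k2^{-r},\qquad \mu_r:=P^{(r)}-P^{(r-1)}.$$
At each level $r=1,\dots,\nu$, we keep a function $h_r$, initially zero. When a query $g$ arrives, level $r$ acts as follows. As long as
$$|\mu_rg-\tau P^{(0)}(h_rg)|>\tau$$
and this level has made fewer than $U_r$ corrections in total, it makes a *correction*: it replaces $h_r$ by $h_r+\sigma g$, where $\sigma$ is the sign of $\mu_rg-\tau P^{(0)}(h_rg)$. When all the levels have finished, the answer is
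$$y:=P^{(0)}g+\tau\sum_{r=1}^\nu P^{(0)}(h_rg).$$
If no level ever reaches its limit $U_r$, summation over $r$ gives
$$|y-P^{(\nu)}g|\le\nu\tau.\tag{3.2}$$

The *record* of level $r$ is the list of the query numbers and signs of its corrections. It takes at most $(2T+1)^{U_r}\le e^{\Lambda U_r}$ values. The *protocol* consists of the sequence of queries and all the records. We claim that, for $0\le r\le\nu$, if all the samples except sample $r$ are fixed, then at most $e^{2\Lambda U_r}$ protocols are possible. For $r=0$, this follows from the assumption on the strategy and from $U_1+\dots+U_\nu\le k$. For $r\ge1$, sample $r$ enters only the decisions of levels $r$ and $r+1$ (only level $r$ if $r=\nu$). By induction on the number of queries, the records of these levels determine the protocol. This proves the claim.

A protocol determines the queries and the final values of the functions $h_i/U_i$. These are at most $T+\nu\le e^\Lambda$ functions, each bounded by $1$ in absolute value. For a fixed function $g$ with $|g|\le1$, Bernstein's inequality says that
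$$|P^{(r)}g-Pg|\le\sqrt{2xPg^2/m}+x/m$$
with probability at least $1-2e^{-x}$. Apply it conditionally on the other samples, with $x=4\Lambda U_r$, to the at most $e^{3\Lambda U_r}$ possible functions. For $r=0$, apply it also to their squares. With probability at least $1-2(\nu+2)e^{-\Lambda}$, all the functions $g$ of the actual protocol then satisfy
$$|P^{(r)}g-Pg|\le\sqrt{2wU_rPg^2}+wU_r\quad(0\le r\le\nu),\qquad Pg^2\le2P^{(0)}g^2+4wk.\tag{3.3}$$

Assume (3.3), and suppose that level $r$ makes $U:=U_r$ corrections, adding the signed queries $q_1,\dots,q_U$. Put $\bar h:=U^{-1}\sum_iq_i$ and $v:=P^{(0)}\bar h^2$. By the rule for corrections,
$$\mu_rq_i>\tau+\tau P^{(0)}\big((q_1+\dots+q_{i-1})q_i\big).$$
We sum over $i$ and use $2\sum_{j<i}q_jq_i\ge U^2\bar h^2-U$. This gives
$$\mu_r\bar h>\frac\tau2(1+Uv).$$
On the other hand, $U_{r-1}=2U$ and $U\le k$, so (3.3) implies
$$\mu_r\bar h\le4\sqrt{wU(2v+4wk)}+3wU\le4\sqrt{2w}\sqrt{Uv}+11wk\le(3\sqrt w+12wk)(1+Uv).$$
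The right side equals $\frac\tau2(1+Uv)$, a contradiction. Hence (3.2) holds for all queries. Finally, $U_\nu=1$, so (3.3) gives $|P^{(\nu)}g-Pg|\le\tau$. Thus $|y-Pg|\le(\nu+1)\tau$, which is (3.1). □

For a finite sequence $Z$ of points, write $\|f\|_Z:=\max_{x\in Z}|f(x)|$. We use the following theorem of Alon, Ben-David, Cesa-Bianchi and Haussler (1997); see also Anthony and Bartlett (1999), Theorem 12.8. If $Z$ has $m$ points, $0<u\le1$, $d\ge1$ and $\mathrm{fat}(\mathcal F,u/8)\le d$, then $\mathcal F$ can be partitioned into at most $\exp\{Cd\log^2(2m/u)\}$ parts of $\|\cdot\|_Z$-diameter at most $u$.

Fix $\mathcal S\in\mathfrak S(D)$ and an integer $J\ge1$ with $2^J\le n$. Put
$$u_j:=2^{-j},\qquad H_j:=C_1\log^2n\sum_{i=1}^jD(u_i/8),\qquad W:=\sum_{j=1}^Ju_jH_j.$$
If $C_1$ is large enough, then $H_j\ge3\log n$ for $j\ge1$, and taking common refinements gives the following. For every $l$ and every $Z$ with at most $n$ points, there are nested partitions $\Pi_0=\{N(l)\},\Pi_1,\dots,\Pi_J$ of $N(l)$ such that
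$$\mathrm{card}\,\Pi_j\le e^{H_j},\qquad\|f_c-f_{c'}\|_Z\le u_j\ \text{ whenever }c,c'\text{ lie in one cell of }\Pi_j.\tag{3.4}$$

The next lemma shows that functions that are close on a sample of size $m$ are close under $P$, up to a remainder of order $1/m$.

**3.2. Lemma.** *Fix $l$, and let $Z$ be a sample of size $m\le n/2$ from $P$. With probability at least $1-2Jn^{-6}$, for all $f,f'\in\mathcal F_l$ and $0\le j\le J$,*
$$\|f-f'\|_Z\le u_j\quad\text{implies}\quad P\big(|f-f'|-5u_j\big)_+\le\frac{60W}m.\tag{3.5}$$

**Proof.** For $1\le i\le J$, let $\Omega_i$ be the event that some $f,f'\in\mathcal F_l$ satisfy
$$\|f-f'\|_Z\le u_i\quad\text{and}\quad P\{|f-f'|>5u_i\}>12H_i/m.$$
Let $Z'$ be an independent copy of $Z$. Let $\Omega_i'$ be the event that some pair satisfies $\|f-f'\|_Z\le u_i$ and differs by more than $5u_i$ at $6H_i$ or more points of $Z'$. By Chebyshev's inequality for the binomial distribution, $\mathbb P(\Omega_i)\le2\mathbb P(\Omega_i')$.

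Fix the $2m$ points, and exchange the corresponding points of $Z$ and $Z'$ independently with probability $1/2$. Choose one function from each cell of the partition $\Pi_i$ associated with all $2m$ points. On $\Omega_i'$, two of the chosen functions differ by at most $3u_i$ on $Z$, and by more than $3u_i$ at $6H_i$ or more points of $Z'$. For a fixed pair, this has probability at most $2^{-6H_i}$. Therefore
$$\mathbb P(\Omega_i)\le2e^{2H_i}2^{-6H_i}\le2e^{-2H_i}\le2n^{-6}.$$

Suppose that no $\Omega_i$ occurs and that $\|f-f'\|_Z\le u_j$. Then $\|f-f'\|_Z\le u_i$ for all $i\le j$. Since $|f-f'|\le1$, integration of the tail gives
$$P\big(|f-f'|-5u_j\big)_+\le\sum_{i=1}^j5u_i\,P\{|f-f'|>5u_i\}\le\frac{60W}m.\qquad\square$$

We now define the procedure. Let $k=2^\nu$ with $2\le k\le\sqrt n$. From one half of the data, form subsamples $Z_1,\dots,Z_k$ of size $m_1:=\lfloor n/(2k)\rfloor$. From the other half, form $J(\nu+1)$ subsamples of size $m_2:=\lfloor n/(2J(\nu+1))\rfloor$. We assume that $n$ exceeds a numerical constant, so that $m_1\ge n/(4k)$ and $m_2\ge n/(C\log^2n)$.

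For each $j=1,\dots,J$, we run a copy of the rule of Lemma 3.1 on its own $\nu+1$ subsamples, with $\Lambda=2H_j$ and $T=\lfloor ke^{H_j}\rfloor$. We call it *estimator $j$*. It keeps its state throughout the search.

Fix an enumeration of $\mathcal L$ and a starting label $l_1$. At step $t=1,\dots,k$, construct the partitions (3.4) for $l=l_t$ and $Z=Z_t$ by a fixed rule. For a cell $Q$, let $f_Q$ be the function whose label comes first in $Q$. For $Q\in\Pi_j$, $j\ge1$, let $Q^-$ be the cell of $\Pi_{j-1}$ that contains it. Define $g_Q$ as the truncation to $[-1,1]$ of
$$\frac{f_Q-f_{Q^-}}{5u_{j-1}}.$$
Submit the functions $g_Q$, $Q\in\Pi_j$, to estimator $j$ in a fixed order, and call the answers $y(Q)$. Writing $Q_j(c)$ for the cell of $\Pi_j$ that contains $c$, put
$$Y(c):=\sum_{j=1}^J5u_{j-1}\,y(Q_j(c)),\qquad c\in N(l_t).\tag{3.6}$$
This function takes finitely many values. Let $l_{t+1}$ be its first minimizer. After $k$ steps, choose $\hat l$ uniformly from $l_1,\dots,l_k$.

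**3.3. Lemma.** *With probability at least $1-1/n$, for all $t\le k$,*
$$Pf_{l_{t+1}}-\inf_{c\in N(l_t)}Pf_c\le C\Big(u_J+\sqrt{\frac Wn}\,\log^2n+\frac{kW}n\log^3n\Big).\tag{3.7}$$

**Proof.** Fix $j$, and condition on all the data except those of estimator $j$. The rest of the procedure is then a strategy that submits at most $T$ queries to this estimator. We count the sequences of queries that it can produce.

The labels $l_1,\dots,l_t$ determine the partitions and all the queries of the first $t$ steps. Hence they determine the answers of all the estimators other than $j$ in these steps. On a cell of $\Pi_j$, the first $j$ terms of (3.6) are constant. Consequently, $l_{t+1}$ is the first minimizer, over the cell $Q_j(l_{t+1})$, of the sum of the remaining terms. These terms do not involve estimator $j$. Thus $l_{t+1}$ is determined by $l_1,\dots,l_t$ and the choice of one cell of $\Pi_j$. It follows that at most $e^{kH_j}$ sequences of queries are possible.

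Lemma 3.1 therefore applies. With probability at least $1-2J(\nu+2)n^{-6}$, at all steps and for all $j\ge1$ and $Q\in\Pi_j$,
$$|y(Q)-Pg_Q|\le C(\nu+1)\Big(\sqrt{\frac{H_j}{m_2}}+\frac{kH_j}{m_2}\Big).\tag{3.8}$$
Also, $l_t$ is independent of $Z_t$. By Lemma 3.2, (3.5) holds at all steps with probability at least $1-2kJn^{-6}$. Both events hold together with probability at least $1-1/n$.

On this intersection, (3.4) and (3.5) give, for $Q\in\Pi_j$ and $c\in N(l_t)$,
$$\big|P(f_Q-f_{Q^-})-5u_{j-1}Pg_Q\big|\le\frac{60W}{m_1},\qquad\big|P(f_c-f_{Q_J(c)})\big|\le5u_J+\frac{60W}{m_1}.$$
By the Cauchy–Schwarz inequality, $\sum_{j=1}^Ju_j\sqrt{H_j}\le\sqrt W$. Summing along the chain $Q_0(c)\supset\dots\supset Q_J(c)$ and using (3.8), we get
$$\big|Pf_c-Pf_{Q_0(c)}-Y(c)\big|\le5u_J+\frac{60(J+1)W}{m_1}+C(\nu+1)\Big(\sqrt{\frac W{m_2}}+\frac{kW}{m_2}\Big).$$
The cell $Q_0(c)$ does not depend on $c$. Hence a minimizer of $Y$ minimizes $Pf_c$ to within twice the right side. Since $J,\nu\le\log_2n$, this proves (3.7). □

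**Proof of the bound (2.2).** Since $M_n\le1$ and $\psi_n(D)\ge\frac12n^{-1/2}$, we may assume that $n$ is large. It is enough to bound $M_n$ by $C\log^3n$ times the bracket in (2.1) for $1/n\le\varepsilon\le1/32$. Indeed, this bound is trivial for larger $\varepsilon$, and raising a smaller $\varepsilon$ to $1/n$ adds at most $1/n\le2\psi_n(D)$ to the bracket.

Let $J$ be the largest integer with $u_J\ge16\varepsilon$. Since $u_iD(u_i/8)\le16\int_{u_i/16}^{u_i/8}D(u)\,du$, we have
$$W\le2C_1\log^2n\sum_{i=1}^Ju_iD(u_i/8)\le C\log^2n\int_\varepsilon^1D(u)\,du.$$
Put $\kappa:=\sqrt{W/n}\,\log n$. If $\kappa>1/2$, the required bound is trivial. Otherwise, let $k$ be the largest power of $2$ not exceeding $1/\kappa$, so that $2\le k\le\sqrt n$. By (1.2) and Lemma 3.3,
$$\mathbb E\,\mathcal E_P(\hat l)\le\frac1n+2\kappa+C(\varepsilon+\kappa\log n)\le C\Big[\varepsilon+\Big(\frac1n\int_\varepsilon^1D(u)\,du\Big)^{1/2}\log^3n\Big].\qquad\square$$

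**4. Proofs of the lower bounds for the local excess risk.** We construct a search in which every successful step identifies some of the observations, and identified observations carry no information about the later choices. This general plan comes from Hardt and Ullman (2014) and Steinke and Ullman (2015). In our setting, there is no adversary who could do the identifying. Instead, the estimator is forced to name its own observations, since otherwise it is not at a local minimum.

The first ingredient is a random chain of sets drawn from a family of bounded dimension. Classes of bounded VC-dimension whose learners must betray a training example are known in the theory of private learning (Bun, Nissim, Stemmer and Vadhan (2015), Stemmer and Tsfadia (2026)). We need an example in which this remains true when the learner also has noisy access to the whole chain. The recursion below resembles the power construction of Danzer (1984) for incidence complexes.

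**4.1. Lemma.** *Let $q\ge0$, and let $\Phi$ map the positive integers into themselves. There exist finite sets $A$ and $\Theta$, a family $\mathcal V$ of subsets of $A$, positive integers $s_1,\dots,s_q$, and, for each $\theta\in\Theta$, a chain*
$$\emptyset=V_0(\theta)\subset V_1(\theta)\subset\dots\subset V_q(\theta)$$
*of members of $\mathcal V$ with $\mathrm{card}\,V_j(\theta)=s_j$, such that the following hold.*

*(i) Among any three points of $A$, there is one that belongs to every member of $\mathcal V$ containing the other two.*

*(ii) For each $j=1,\dots,q$, the set $\Theta$ is partitioned into sets of size $\Phi(s_j)$, called $j$-fibres. As $\theta$ runs over a $j$-fibre, the sets $V_i(\theta)$ with $i\ne j$ stay fixed, and the sets $V_j(\theta)\setminus V_{j-1}(\theta)$ are pairwise disjoint.*

**Proof.** Note that (i) is automatic if two of the three points coincide. For $q=0$, let $A$ and $\Theta$ be singletons and let $\mathcal V=\{\emptyset\}$.

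Suppose that the objects have been constructed for $q$. Put $s_{q+1}:=\mathrm{card}\,A$, and let $G$ be the set of all maps $w:\mathcal V\to\{1,\dots,\Phi(s_{q+1})\}$. For $a\in A$ and $w\in G$, define
$$\mathcal V_a:=\{F\in\mathcal V:a\notin F\},\qquad\iota_w(a):=(a,\,w|_{\mathcal V_a}).$$
Each map $\iota_w$ is injective. Put
$$A':=\bigcup_{w\in G}\iota_w(A),\qquad\mathcal V':=\{\iota_w(F):w\in G,\ F\in\mathcal V\cup\{A\}\},\qquad\Theta':=\Theta\times G.$$
The new chains are $V_j'(\theta,w):=\iota_w(V_j(\theta))$ for $j\le q$, and $V'_{q+1}(\theta,w):=\iota_w(A)$.

To check (i), take three points $(a_i,w_i)\in A'$. If two of the partial maps $w_i$ disagree somewhere on their common domain, then no member of $\mathcal V'$ contains both of the corresponding points, and (i) holds. Otherwise, use (i) for $\mathcal V$ to number the points so that $\mathcal V_{a_3}\subset\mathcal V_{a_1}\cup\mathcal V_{a_2}$. Suppose that $\iota_w(F)$ contains the first two points. Then $a_3\in F$. Also, $w$ extends $w_1$ and $w_2$, and therefore extends $w_3$. So $\iota_w(F)$ contains the third point.

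To check (ii) for $j\le q$, take the products of the old $j$-fibres with single elements $w\in G$. To obtain a $(q+1)$-fibre, fix $\theta$ and all the values of $w$ except $w(V_q(\theta))$. This value is not part of $\iota_w(a)$ when $a\in V_q(\theta)$, so $V_0',\dots,V_q'$ stay fixed. It is part of $\iota_w(a)$ for all other $a$, so the sets $\iota_w(A\setminus V_q(\theta))$ are pairwise disjoint. □

Property (i) implies that the functions $F\mapsto I\{a\in F\}$, $a\in A$, together with the zero function, form a class of VC-dimension at most $2$ on $\mathcal V$. Indeed, if $F_1,F_2,F_3$ were shattered, there would be points $a_1,a_2,a_3$ such that $a_i\in F_j$ exactly when $i\ne j$.

We now build the search structure. Fix positive integers $n,k,d$ and numbers $\gamma_1,\dots,\gamma_d\in[0,1/2]$ with sum $\Gamma>0$, such that
$$kd\le8n,\qquad k^2\Gamma\le n.\tag{4.1}$$
Put
$$\rho:=\frac k{8n},\qquad\alpha:=\rho\Gamma,\qquad q:=4k,\qquad\eta:=\frac\alpha{4kd},\qquad E:=\{1,\dots,q,\infty\}.$$
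Then $d\rho\le1$ and $\alpha\le1/(8k)$. Apply Lemma 4.1 with
$$\Phi(s):=\Big\lceil4kdq\Big(\frac{q+1}\eta\Big)^{2ns}\Big\rceil.\tag{4.2}$$

*Histories.* A *proposal* is a vector $\mathbf a\in A^d$. A vector $\mathbf e\in E^d$ is *admissible* if
$$\sum_{i=1}^d\gamma_iI\{e_i<\infty\}\ge\Gamma/2.$$
A *history* is a sequence $h=((\mathbf a^1,\mathbf e^1),\dots,(\mathbf a^t,\mathbf e^t))$ of proposals and admissible vectors, of length $|h|=t\in\{0,\dots,k\}$. We write $h^s$ for its initial segment of length $s$, and $h\oplus(\mathbf a,\mathbf e)$ for its extension by one pair. Let $\mathcal H$ be the set of all histories. A number $j\in\{1,\dots,q\}$ is *used* at $(h,i)$ if it occurs among $e_i^1,\dots,e_i^{|h|}$.

*The space.* A point of $S$ is a quadruple $x=(i,j,v,z)$. Here $i\in\{0,\dots,d\}$ is its *group*, $j\in\{1,\dots,q\}$ is its *rank*, and
$$v:\mathcal H\to\mathcal V,\qquad z:\mathcal H\times\{1,\dots,d\}\times A\to E$$
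are arbitrary maps. For a history $h$, let $\chi_h(x)$ be the indicator that
$$z(h^{s-1},i',a^s_{i'})=e^s_{i'}\quad\text{for all }1\le s\le|h|\text{ and }1\le i'\le d.$$

*The functions.* The labels are the pairs $(h,\mathbf a)$, where $h\in\mathcal H$ and $\mathbf a$ is either a proposal or the symbol $*$. Put
$$g_{h,\mathbf a}(x):=\gamma_iI\{a_i\in v(h)\},\qquad f_{h,\mathbf a}:=1-2\alpha(|h|+1)\chi_h-g_{h,\mathbf a},$$
with the convention that $g_{h,\mathbf a}(x)=0$ if $i=0$ or $\mathbf a=*$. Since $2\alpha(k+1)\le1/2$, all the functions $f_{h,\mathbf a}$ take values in $[0,1]$. The *root* is the label $(\emptyset,*)$, and its function is the constant $1-2\alpha$.

*The neighbourhoods.* The set $N(h,\mathbf a)$ consists of three parts:

(a) the root;

(b) all the labels $(h,\mathbf a')$ with the same history;

(c) if $\mathbf a\ne*$ and $|h|<k$, all the labels $(h\oplus(\mathbf a,\mathbf e),*)$ with $\mathbf e$ admissible.

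**4.2. Lemma.** *For all labels $l$ and all $u>0$,*
$$\mathrm{fat}(\mathcal F_l,u)\le2\,\mathrm{card}\{i:\gamma_i\ge2u\}+3.$$

**Proof.** Part (a) has dimension $0$. In part (b), only the term $g_{h,\mathbf a'}$ varies. So a $u$-shattered set meets only the groups with $\gamma_i\ge2u$. By the remark after Lemma 4.1, it has at most two points in each of them. In part (c), the indicators $\chi_{h\oplus(\mathbf a,\mathbf e)}$ have disjoint supports. At each point, at most one function of this part is therefore smaller than $1$, and the dimension is at most $1$.

It remains to note that the union of two classes of dimensions $d'$ and $d''$ has dimension at most $d'+d''+1$. Indeed, fix $d'+d''+2$ points and their thresholds. The first class misses some sign pattern on the first $d'+1$ points, and the second class misses one on the other points. Both classes miss the concatenation of these patterns. □

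*The distributions.* The parameter is a collection $\boldsymbol\theta=(\theta^{h,i})$ of elements of $\Theta$, indexed by $h\in\mathcal H$ and $1\le i\le d$. Define the *level* of $a\in A$ by
$$\lambda^{h,i}(a):=\min\{j:a\in V_j(\theta^{h,i})\}\in E,$$
where $\min\emptyset=\infty$. Under $P_{\boldsymbol\theta}$, the group, the rank and all the values of $z$ are independent, and the point is distributed as follows.

- The group takes each of the values $1,\dots,d$ with probability $\rho$, and is $0$ otherwise.
- The rank is uniform on $\{1,\dots,q\}$.
- The value $z(h,i',a)$ is set to $\lambda^{h,i'}(a)$ with probability $1-\eta$, and is drawn uniformly from $E$ otherwise.
- For a point of group $i$ and rank $j$, we set $v(h):=V_j(\theta^{h,i})$ if $i\ge1$ and $j$ is not used at $(h,i)$. Otherwise, $v(h):=\emptyset$.

Call a history $h$ *correct* if $e_i^s=\lambda^{h^{s-1},i}(a_i^s)$ for all $s\le|h|$ and all $i$.

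**4.3. Lemma.** *Let $P=P_{\boldsymbol\theta}$. Then $\mathcal E_P(h,\mathbf a)\ge\alpha/4$, unless $h$ is correct and $|h|=k$.*

**Proof.** We have $0\le Pg_{h,\mathbf a}\le\alpha$. Also, $P\chi_h\ge1-kd\eta$ if $h$ is correct, and $P\chi_h\le\eta$ if it is not. Recall that the coefficient of $\chi_h$ is at most $1/2$ and that $kd\eta=\alpha/4$.

If $h$ is not correct, then $Pf_{h,\mathbf a}\ge1-9\alpha/8$, while the root has risk $1-2\alpha$. So the claim holds in this case.

Now let $h$ be correct, with $|h|<k$. Suppose first that $\mathbf a\ne*$ and that the vector $\mathbf e:=(\lambda^{h,i}(a_i))_{i\le d}$ is admissible. Then $h':=h\oplus(\mathbf a,\mathbf e)$ is correct, and
$$Pf_{h,\mathbf a}-Pf_{h',*}\ge2\alpha-\alpha-\alpha/8\ge\alpha/4.$$

In the remaining case, either $\mathbf a=*$ or this vector is not admissible. A point of infinite level belongs to no set of the chain, so $Pg_{h,\mathbf a}\le\alpha/2$. Choose $a_i'\in V_1(\theta^{h,i})$ for each $i$. At most $k$ of the $4k$ ranks are used at $(h,i)$, so $Pg_{h,\mathbf a'}\ge3\alpha/4$. Hence $Pf_{h,\mathbf a}-Pf_{h,\mathbf a'}\ge\alpha/4$. □

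From now on, let the $\theta^{h,i}$ be independent and uniform on $\Theta$. Given $\boldsymbol\theta$, let $X_1,\dots,X_n$ be a sample from $P_{\boldsymbol\theta}$. Say that a rank $j$ is *available* at $(h,i)$ if it is not used at $(h,i)$ and some observation has group $i$ and rank $j$.

Each observation reports the level of any given point of $A$ correctly with probability at least $1-\eta$. Nevertheless, the next lemma shows that one cannot find a point whose level is an unavailable rank. Such points are far rarer than the points on which all $n$ reports are wrong.

**4.4. Lemma.** *Fix $h$, $i\ge1$, $a\in A$ and $j\le q$. On the event that $j$ is not available at $(h,i)$,*
$$\mathbb P\{\lambda^{h,i}(a)=j\mid X_1,\dots,X_n\}\le\frac1{4kdq}.$$

**Proof.** Condition also on the $j$-fibre containing $\theta^{h,i}$ and on all the other components of $\boldsymbol\theta$. The prior distribution is uniform on the $\Phi(s_j)$ elements of the fibre. We compare their likelihoods.

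The distribution of the groups and ranks does not depend on the parameter. Since $j$ is not available, none of the observed maps $v$ has a value defined by $V_j(\theta^{h,i})$. The other sets of this chain are fixed on the fibre. So all the elements of the fibre are consistent with the observed maps $v$.

For two elements $\theta,\theta'$ of the fibre, the level functions agree outside $V_j(\theta)\cup V_j(\theta')$. This set has at most $2s_j$ points. Hence at most $2ns_j$ of the factors contributed to the likelihood by the maps $z$ can differ. Each such factor lies between $\eta/(q+1)$ and $1$. The likelihood ratio is therefore at most $((q+1)/\eta)^{2ns_j}$. By (4.2), every element of the fibre has posterior probability at most $1/(4kdq)$.

Finally, $\lambda^{h,i}(a)=j$ means that $a\in V_j\setminus V_{j-1}$. By Lemma 4.1(ii), this holds for at most one element of the fibre. □

**4.5. Lemma.** *Under the conditions (4.1), the structure constructed above satisfies*
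$$M_n(\mathcal S)\ge\frac\alpha8=\frac{k\Gamma}{64n}.$$

**Proof.** Let $(\hat h,\hat{\mathbf a})$ be any estimator, and write $(\mathbf a^s,\mathbf e^s)$ for the terms of $\hat h$. Given the sample, the estimator is independent of $\boldsymbol\theta$. We apply Lemma 4.4 to at most $kdq$ triples $(s,i,j)$. It follows that, with probability at least $3/4$, every level $\lambda^{\hat h^{s-1},i}(a_i^s)$ with $s\le|\hat h|$ is either infinite or available at $(\hat h^{s-1},i)$.

Suppose that this event occurs, and that $\hat h$ is correct and has length $k$. For each $i$, the finite numbers among $e_i^1,\dots,e_i^k$ are then distinct, and each is the rank of an observation in group $i$. Let $n_i$ be the number of observations in this group. By admissibility,
$$\frac{k\Gamma}2\le\sum_{s=1}^k\sum_{i=1}^d\gamma_iI\{e_i^s<\infty\}\le\sum_{i=1}^d\gamma_in_i.$$
The right side has expectation $n\rho\Gamma=k\Gamma/8$. By Markov's inequality, it reaches $k\Gamma/2$ with probability at most $1/4$.

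Thus, with probability at least $1/2$, the history $\hat h$ is either incorrect or shorter than $k$. By Lemma 4.3, the expected local excess risk, averaged over $\boldsymbol\theta$, is at least $\alpha/8$. □

**Proof of the bound (2.3).** First fix $n$, and write $\psi:=\psi_n(D)$. We claim that
$$\int_0^1\min\{D(u),n\psi\}\,du\ge\frac{n\psi^2}4.\tag{4.3}$$
If $D(\psi/2)>n\psi$, the interval $(0,\psi/2]$ already contributes $n\psi^2/2$. Otherwise, the integral is at least $\int_{\psi/2}^1D(u)\,du$. Taking $\varepsilon=\psi/2$ in (2.1) shows that this is at least $n\psi^2/4$.

Put $D_0(u):=\lfloor(D(u)-4)/2\rfloor$. Since $D\ge6$, we have $D_0\ge D/8$. Choose
$$k:=\lceil1/\psi\rceil,\qquad d:=\lceil n\psi\rceil,\qquad\tilde\gamma_i:=\frac12\int_0^1I\{D_0(u)\ge i\}\,du.$$
By (4.3),
$$\sum_{i=1}^d\tilde\gamma_i=\frac12\int_0^1\min\{D_0(u),d\}\,du\ge\frac{n\psi^2}{64}.$$
Multiply the $\tilde\gamma_i$ by a common factor, at most $1$, to obtain numbers $\gamma_i$ with $\Gamma=n\psi^2/64$. The conditions (4.1) hold, because $k\le2/\psi\le4\sqrt n$.

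If $\gamma_i\ge2u$, then $D_0(u)\ge i$ by monotonicity. So Lemma 4.2 gives $\mathrm{fat}(\mathcal F_l,u)\le2D_0(u)+3\le D(u)$. Lemma 4.5 gives
$$M_n\ge2^{-12}k\psi^2\ge2^{-12}\psi.$$
This proves the assertion for a single $n$. Denote the corresponding space by $S_n$ and the corresponding value of $\alpha$ by $\alpha_n$.

To obtain one structure for all $n$, take the disjoint union of the spaces and of the label sets. Extend each function by the value $1$ outside its own space. In every neighbourhood, replace part (a) by the set of all the roots. The functions of the roots are $1-2\alpha_nI_{S_n}$, and they form a class of dimension at most $1$. The bound of Lemma 4.2 therefore becomes $2D_0(u)+4\le D(u)$.

Under a distribution concentrated on $S_n$, the labels from other components have local excess risk $2\alpha_n$. The local excess risks of the labels in component $n$ have not decreased. Hence the proof of Lemma 4.5 applies for every $n$. □

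**Proof of Theorem 2.3.** Put $k:=\lfloor(n/B^2)^{1/3}\rfloor$, so that $k\ge\frac12(n/B^2)^{1/3}$. By (1.3),
$$M_n\le\frac1k+4B\sqrt{\frac{2k}n}\le8\Big(\frac{B^2}n\Big)^{1/3}.$$

For the lower bound, recall that there is a constant $C_0\ge1$ such that
$$\mathbb E\sup_\varphi\Big|\sum_{j=1}^mr_j\varphi(x_j)\Big|\le C_0\sqrt m$$
for all points $x_1,\dots,x_m$ and all classes of indicators $\varphi$ of VC-dimension at most $2$ (van der Vaart and Wellner (1996), Theorem 2.6.4 and Corollary 2.2.8). Use the construction above with
$$d:=\lfloor n/k\rfloor,\qquad\gamma_1=\dots=\gamma_d=\gamma:=\frac1{6C_0k}.$$
The conditions (4.1) hold, and Lemma 4.5 gives
$$M_n\ge\frac d{384C_0n}\ge\frac1{768C_0k}\ge\frac1{768C_0}\Big(\frac{B^2}n\Big)^{1/3}.$$

It remains to check that this structure belongs to $\mathfrak R(B)$. Fix any $m$ points, of which $m_i$ lie in group $i$, and take expectations over the signs. Part (a) of a neighbourhood contributes at most $m^{-1/2}$ to the penalty. Part (c) contributes at most $2m^{-1/2}$: its indicators have disjoint supports, so the second moments of their Rademacher sums add up to at most $m$. In part (b), we treat the fixed term and each group separately, and obtain at most
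$$\frac1{\sqrt m}+\frac{C_0\gamma}m\sum_{i=1}^d\sqrt{m_i}\le\frac{1+C_0\gamma\sqrt d}{\sqrt m}.$$
Finally, $C_0\gamma\sqrt d\le\frac16\sqrt{n/k^3}\le B/2$. Therefore $\mathbb ER_m(\mathcal F_l)\le(4+B/2)/\sqrt m\le B/\sqrt m$. □

The sets given by Lemma 4.1 have sizes that grow like a tower of exponentials. We do not know whether (2.3) holds for much smaller structures, or whether the factor $\log^3n$ in (2.2) can be removed.
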